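# Summed Influence Can Reach Ω(d^{4/3}/log⁵ d) in Multi-Agent Systems of Interaction Order d

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strongly the error of a critic can distort an estimated influence structure in multi-agent reinforcement learning. Each entry of the total impact measurement (TIM) is known to have error at most twice the critic's maximum error. For a whole column of the influence matrix, this gives a factor proportional to the number of agents. With binary actions and interactions among at most $d$ agents at a time, the factor can be reduced to $2d^2$. Under the uniform policy, a conjecture of Bačkurs and Bavarian and of Filmus, Hatami, Keller, and Lifshitz would reduce it to $O(d)$. We disprove this conjecture. For every $d\ge2$, we construct a degree-$d$ polynomial, bounded by one on a Boolean cube, whose $L_1$ influences sum to $\Omega(d^{4/3}/\log^5 d)$. The same lower bound follows for the column error factor of TIM and of the state impact measurement, already with one state. The construction uses a very large number of agents, and we prove that $\exp(d^{\Omega(1)})$ agents are necessary. The optimal exponent, which lies between $4/3$ and $2$, remains open.

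## 1 Introduction

An agent that must decide whom to coordinate with needs to know how the influence on its return is spread over the system. Anonymous (n.d.), cited below as [DIS], quantify this by the *total impact measurement* (TIM) and the *state impact measurement* (SIM). The entry for agents $i$ and $j$ is the average range of values through which agent $i$ can move the state-action function of agent $j$. A normalized column of the resulting matrix is read as a probability distribution over the sources of influence on agent $j$.

These quantities are computed from an approximate state-action function, or critic. Theorems 5.3 and 5.8 of [DIS] bound the error of each entry by twice the maximum error of the critic. Normalizing a column involves all $N$ entries, however, and for their summed error those theorems give the factor $2N$. We study how far this factor can be improved when the state-action function and the critic are sums of terms involving at most $d$ agents each.

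For binary actions and the uniform policy, this is equivalent to a question of Aaronson & Ambainis (2014): how large can the total $L_1$ influence of a bounded polynomial of degree $d$ be? The best known upper bound is $d^2$, and the answer was conjectured to be linear in $d$ (Bačkurs & Bavarian, 2014; Filmus et al., 2016).

Our main result is an example with total $L_1$ influence $\Omega(d^{4/3}/\log^5d)$. To our knowledge, no superlinear example has been published. It rests on an amplification step that can be applied to its own output. Up to logarithms, the step turns a suitable polynomial of degree $D$ and influence $A$ into one of degree $D^2$ and influence $D^2\sqrt A$. The exponent therefore evolves by $\gamma\mapsto1+\gamma/4$, whose fixed point is $4/3$. The result places no limit on the number of agents. We complement it with the bound $O(d\log N)$, which shows that such examples need very many agents.

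## 2 Related Work

Coordination graphs represent a state-action function as a sum of terms over small groups of agents (Guestrin et al., 2002; Böhmer et al., 2020). We bound only the size of these groups. The analysis in [DIS] covers arbitrary critics and treats one pair of agents at a time.

Bačkurs & Bavarian (2014) bounded the total $L_1$ influence by $O(d^3)$ and suggested that $O(d)$ should hold. Filmus et al. (2016) proved the bound $d^2$ and conjectured the bound $d$, which parity attains. They also proved $O(d\log d)$ for homogeneous polynomials and $O(d)$ for monotone ones. Eskenazis & Ivanisvili (2020) improved the corresponding $L_p$ bounds for $1<p<4/3$. The Aaronson–Ambainis conjecture on the *largest* influence is a different problem. Recent work on it still quotes the quadratic bound for the $L_1$ sum (Turturean, 2026).

Our construction borrows several ideas. The approximation of a conjunction in square-root degree is due to Nisan & Szegedy (1994). Letting one part of the input hold a certificate about another part is familiar from pointer functions and cheat sheets (Göös et al., 2015; Aaronson et al., 2016). Our certificates are random tribes (Ben-Or & Linial, 1985), used as in the set lower bound protocol of Goldwasser & Sipser (1986) and spread over dyadic scales as in Levin (1987). We damp large polynomials by fast decreasing ones (Ivanov & Totik, 1990), in the spirit of Sherstov (2018). The bound $O(d\log N)$ uses a commutator related to that of Aaronson et al. (2021) and the rotation method of Ben Efraim & Lust-Piquard (2008).

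## 3 Background

This section recalls the impact measurements and collects the facts about polynomials that we need. All proofs are in Appendix A.

### 3.1 Impact Measurements

Consider a finite multi-agent Markov decision process (MDP) with $N$ agents, each with action set $\{-1,1\}$. Unless stated otherwise, $\pi$ is the uniform policy. We assume that the induced chain on the states is ergodic, with stationary distribution $p_\pi$. If $J^j(\pi)$ is the average reward of agent $j$, its state-action function is
$$Q^j_\pi(s,a)=\sum_{t\ge0}\mathbb E\big[r^j_{t+1}-J^j(\pi)\mid s_0=s,\ a_0=a\big].$$
Following [DIS], the impact sample, SIM, and TIM are
$$U^{i\to j}(s,a)=\max_{a^i}Q^j_\pi(s,a^{-i},a^i)-\min_{a^i}Q^j_\pi(s,a^{-i},a^i),$$
$$SI^{i\to j}(s)=\mathbb E_{a\sim\pi(s,\cdot)}U^{i\to j}(s,a),\qquad TI^{i\to j}=\mathbb E_{s\sim p_\pi}SI^{i\to j}(s).$$
A bar indicates that $Q^j_\pi$ has been replaced by a critic $\overline Q^j$.

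A function of $(s,a)$ has *interaction order* at most $d$ if, for each $s$, it is a sum of functions of at most $d$ actions each. For binary actions, this means that it is a polynomial of degree at most $d$ in $a$.

### 3.2 Bounded Polynomials

For $f:\{-1,1\}^N\to\mathbb R$, let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and put
$$\partial_if(x)=\frac{f(x)-f(x^{\oplus i})}2,\qquad \operatorname{Inf}(f)=\sum_{i=1}^N\mathbb E|\partial_if|.$$
Expectations over $x$ are uniform, and $\|f\|_\infty$ is the maximum of $|f|$ on the cube.

**Theorem 3.1** (Filmus et al., 2016, Theorem 3.3). If $f$ has degree at most $d$, then $\sum_i|\partial_if(x)|\le d^2\|f\|_\infty$ for every $x$.

We also use three standard univariate constructions.

**Lemma 3.2.** Let $m,k,w,\lambda$ be positive integers, with $m$ odd.

(a) There is a polynomial $S_m$ of degree $(m-1)/2$ with $S_m(0)=m$ such that $|S_m(z)|\le m$ and $\sqrt z\,|S_m(z)|\le1$ on $[0,1]$.

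(b) There is a polynomial $V$ of degree at most $3\lambda\sqrt k$ with $V(0)=1$ such that $0\le V\le1$ on $[0,1]$ and $V\le2^{-\lambda}$ on $[1/k,1]$.

(c) There is a polynomial $\phi_w$ of degree at most $8w(1+\log_2w)$ with $\phi_w(0)=1$ such that $|\phi_w(v)|\le\min\{1,e^{1-w|v|}\}$ on $[-1,1]$.

## 4 The Error of an Influence Column

We first define the best constant in a column version of the error bound of [DIS].

**Definition 4.1** (Column error factor). Let $\Gamma(d)$ be the least constant such that
$$\sum_{i=1}^N\Big|TI^{i\to j}-\overline{TI}^{i\to j}\Big|\le\Gamma(d)\,\big\|Q^j_\pi-\overline Q^j\big\|_\infty\tag{1}$$
holds for every $N$ and every MDP as in Section 3.1, whenever $Q^j_\pi$ and $\overline Q^j$ have interaction order at most $d$.

**Proposition 4.2.** We have $\Gamma(d)=2\sup\operatorname{Inf}(f)$, where the supremum is over all $N$ and all $f:\{-1,1\}^N\to[-1,1]$ of degree at most $d$. The constant is the same for SIM in place of TIM, and the same for MDPs with one state.

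Parity and Theorem 3.1 give $2d\le\Gamma(d)\le2d^2$. Filmus et al. (2016) note that Theorem 3.1 is asymptotically tight at a single point of the cube, so nearly deterministic policies can approach $2d^2$. The linear conjecture says that averaging over uniform actions removes this effect. Our main theorem shows that a polynomial part of it survives.

**Theorem 4.3.** There is an absolute constant $c_0>0$ such that, for every integer $d\ge2$, there are an $N$ and a function $f:\{-1,1\}^N\to[-1,1]$ of degree at most $d$ with
$$\operatorname{Inf}(f)\ge c_0\,\frac{d^{4/3}}{\log^5d}.$$
In particular, $\Gamma(d)\ge2c_0\,d^{4/3}/\log^5d$.

This determines an accuracy at which a normalized column can still be misleading.

**Corollary 4.4.** Let $d\ge2$ and $0<\delta<1$. There is a one-state MDP with binary actions and rewards in $[-1,1]$ in which only agent $j$ influences $Q^j_\pi$, together with a critic of interaction order at most $d$, such that
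$$\big\|Q^j_\pi-\overline Q^j\big\|_\infty\le\frac{\log^5d}{c_0\,\delta\,d^{4/3}},$$
while the normalized column $j$ of $\overline{TI}$ puts mass at least $1-\delta$ on agents with no influence on $j$.

By Theorem 5.6 of [DIS], their TIM iteration converges to this column when run with this fixed critic. Each false entry is small, and the distortion comes from their number. The next result shows that a large number is unavoidable.

**Theorem 4.5.** If $f:\{-1,1\}^N\to[-1,1]$ has degree at most $d$, then $\operatorname{Inf}(f)\le1+\frac4\pi\,d\operatorname{arsinh}N$.

Thus, for a given $N\ge2$, Equation 1 holds with the factor $O(d\log N)$. For large $d$, every example as in Theorem 4.3 has $N\ge\exp(\Omega(d^{1/3}/\log^5d))$.

## 5 Amplifying Influence

We now describe the construction behind Theorem 4.3. Throughout, $\lambda\ge10$ is an integer and $\eta=2^{-\lambda}$. In the end, $\lambda$ will be of order $\log d$.

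### 5.1 Detectors

A *population of team size $n$* is a finite family of disjoint teams of $n$ agents each, with a probability distribution $\mu$ on the teams. For a joint action $x$, let $v_G(x)$ be the mean action of team $G$. The *imbalance* of $x$ is
$$\tau(x)=\mathbb E_{G\sim\mu}|v_G(x)|.$$
For uniform $x$, we have $\mathbb E\tau\le n^{-1/2}$, regardless of the number of teams.

**Definition 5.1** (Detector). A $(D,A,\varepsilon)$-*detector* is a sequence $(F_n)_{n\ge1}$, where $F_n$ is a polynomial of degree at most $D$ in the actions of some population of team size $n$, such that

(D1) $|F_n|\le\min\{1,\ A(\tau+\varepsilon\sqrt\tau)\}$ at every joint action;

(D2) $\liminf_{n\to\infty}\operatorname{Inf}(F_n)\ge(1-\varepsilon)A$.

Condition (D1) is what makes iteration possible. To certify that a detector is small, it suffices to certify that the imbalance is small, however complicated the detector is. We may always increase $D$ or $\varepsilon$, and we may decrease $A$ by scaling $F_n$.

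The next lemma multiplies the influence of a polynomial $g$ while paying for the degree of $g$ only once.

**Lemma 5.2.** Let $g_n,u_n$ be polynomials on Boolean cubes, with degrees bounded independently of $n$. Suppose that $g_n^2\le u_n\le1$ everywhere and $\mathbb Eu_n\to0$. For fixed odd $m$, the polynomials $F_n=g_nS_m(u_n)$ satisfy
$$|F_n|\le\min\{1,m|g_n|\},\qquad\operatorname{Inf}(F_n)=m\operatorname{Inf}(g_n)+o(1).$$

Taking one team, $g_n=v_G$, and $u_n=v_G^2$ gives an $(m,m,0)$-detector. Hence a $(t,t/3,0)$-detector exists for every real $t\ge1$.

### 5.2 Short Certificates of Balance

Detecting a bias of $1/H$ by sampling takes about $H^2$ actions. We need certificates of length close to $H$. A long random list of $w$-tuples provides them. If a team has slightly too few actions equal to $1$, the list probably contains no tuple consisting only of such actions. The list has exponential length, but the position of its first satisfied tuple can be encoded approximately in low degree.

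**Lemma 5.3.** There is an absolute constant $K_0$ with the following property. Let $1\le H\le2^\lambda$. Every population admits a finite probability space $\Omega$ of *seeds*, a finite set $\mathcal K$ of *keys*, and, for each $(\omega,\alpha)\in\Omega\times\mathcal K$,

- a $\{0,1\}$-valued conjunction $C_{\omega,\alpha}$ of $k\le32\lambda^3H$ literals, with repetitions allowed;
- a polynomial $b_{\omega,\alpha}$ of degree at most $K_0\lambda^5H$ that vanishes wherever $C_{\omega,\alpha}$ does.

For a uniform $\sigma\in\{-1,1\}^{\mathcal K}$, put $\psi_{\omega,\sigma}=\sum_\alpha\sigma_\alpha b_{\omega,\alpha}$. These objects satisfy the following.

(a) If $\tau(x)\ge1/H$, then $\Pr_\omega[C_{\omega,\alpha}(x)=1\text{ for some }\alpha]\le\eta$.

(b) We have $|\psi_{\omega,\sigma}|\le1+Z_\omega$ for functions $Z_\omega\ge0$ with $\mathbb E_\omega Z_\omega(x)^2\le\eta^2$ for every $x$. They are bounded by a constant depending only on $\lambda$ and $H$.

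(c) We have $\mathbb E_{x,\omega,\sigma}|\psi_{\omega,\sigma}(x)|\ge1-\eta-o(1)$ as the team size $n$ tends to infinity. The $o(1)$ term depends only on $n$, $\lambda$, and $H$.

### 5.3 The Amplification Step

**Theorem 5.4.** Let $K=K_0+31$. Suppose that a $(D,A,\varepsilon)$-detector exists with $A\ge1$ and $A\varepsilon^2\le1$. If $L$ is a positive integer with $\lambda^5LA\le D^2\le2^\lambda$, then there is a
$$\Big(KD^2,\ \tfrac16DA\sqrt L,\ \varepsilon+2\eta\Big)\text{-detector}.$$

The proof arranges copies of the detector in $L$ layers. Each copy is multiplied by a coefficient $\psi_{\omega,\sigma}$ that encodes a certificate of balance for the earlier layers. The normalized sum $g$ has influence of order $A\sqrt L$ and degree of order $D^2$.

Its square has a majorant $u$ of degree only $O(D)$. The reason is that $u$ merely checks candidate certificates, which takes square-root degree. Once enough imbalance has accumulated, the checks fail and all later layers drop out of $u$. This keeps $u$ bounded, so Lemma 5.2 applies with $m\approx D$.

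## 6 Final Remarks

For binary actions and the uniform policy, the best column error factor that is independent of the number of agents satisfies
$$\Omega(d^{4/3}/\log^5d)\le\Gamma(d)\le2d^2.$$
We do not determine the exponent, and we have not tried to minimize the number of agents or the power of the logarithm.

There is a known obstacle at the exponent $3/2$. The Bernstein inequality stated as Proposition 3.2 in Filmus et al. (2016) bounds the $\ell_1$ norm of the gradient of the multilinear extension of $f$ at $(1-1/d)x$ by $d^{3/2}\|f\|_\infty$. An example with a larger exponent would therefore need derivatives that lose almost all of their total $L_1$ norm under noise of order $1/d$.

## Reproducibility Statement

The paper contains no experiments. Appendix A proves every new statement. Apart from classical inequalities, the only external result used in the proofs is Theorem 3.1.

## References

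S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 10, 2014.

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. In *STOC*, 2016.

S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*, 2021.

Anonymous [DIS]. Detecting influence structures in multi-agent reinforcement learning. Manuscript under double-blind review, n.d.

A. Bačkurs and M. Bavarian. On the sum of $L_1$ influences. In *CCC*, 2014. arXiv:1302.4625.

L. Ben Efraim and F. Lust-Piquard. Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probability Theory and Related Fields*, 141, 2008.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

W. Böhmer, V. Kurin, and S. Whiteson. Deep coordination graphs. In *ICML*, 2020.

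A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178, 2020. arXiv:1902.02406.

Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 214, 2016. arXiv:1404.3396.

S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. In *FOCS*, 2015.

C. Guestrin, M. Lagoudakis, and R. Parr. Coordinated reinforcement learning. In *ICML*, 2002.

K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constructive Approximation*, 6, 1990.

L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

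A. A. Sherstov. Algorithmic polynomials. In *STOC*, 2018. arXiv:1801.04607.

D. Turturean. A proof of the Aaronson–Ambainis conjecture. arXiv:2611.09773, 2026.

## A Proofs

### A.1 Proof of Lemma 3.2 (Univariate Polynomials)

*Proof.* (a) For odd $m$, the function $\sin(m\theta)/\sin\theta$ is a polynomial of degree $(m-1)/2$ in $\sin^2\theta$. Call this polynomial $S_m$. The bounds follow from $|\sin m\theta|\le\min\{1,m|\sin\theta|\}$.

(b) Let $m$ be the least odd integer with $m\ge2\sqrt k$, and put $V=(S_m/m)^{2\lambda}$. On $[1/k,1]$, we have $|S_m|/m\le1/2$. The degree is $\lambda(m-1)\le3\lambda\sqrt k$.

(c) For each integer $r\ge0$ with $2^r\le w$, let $m_r$ be the least odd integer with $m_r\ge3w/2^r$. Put
$$\phi_w(v)=\prod_r\big(S_{m_r}(v^2)/m_r\big)^{2^{r+1}}.$$
Each factor equals $1$ at zero, is bounded by $1$, and has degree $(m_r-1)2^{r+1}\le8w$. This settles the case $w|v|<1$. If $2^r\le w|v|<2^{r+1}$, then $m_r|v|\ge3$, so factor $r$ is at most $3^{-2^{r+1}}\le e^{-w|v|}$. □

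### A.2 Proofs of Proposition 4.2 and Corollary 4.4 (Column Errors)

*Proof of Proposition 4.2.* With binary actions, $U^{i\to j}(s,\cdot)=2|\partial_iQ^j_\pi(s,\cdot)|$. The triangle inequality gives
$$\sum_i\Big|SI^{i\to j}(s)-\overline{SI}^{i\to j}(s)\Big|\le2\operatorname{Inf}\big(Q^j_\pi(s,\cdot)-\overline Q^j(s,\cdot)\big).$$
This proves the upper bound for SIM, and averaging over $s$ proves it for TIM. Conversely, take one state, zero rewards, and $\overline Q^j=f$. Both column errors then equal $2\operatorname{Inf}(f)$. □

*Proof of Corollary 4.4.* Take $f$ from Theorem 4.3 and add one further agent $j$. Give it the reward $a^j$, and give the other agents zero reward. With one state, $Q^j_\pi(a)=a^j$. Put $\overline Q^j(a)=a^j+\theta f(a^{-j})$, where $\theta=1/(\delta\operatorname{Inf}(f))$. The critic's error is at most $\theta$. The estimated entry of agent $j$ is $2$, and the other entries sum to $2/\delta$. Hence the normalized entry of agent $j$ is at most $\delta$. □

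### A.3 Proof of Theorem 4.5 (Bound for Few Agents)

*Proof.* On the complex space $L_2(\{-1,1\}^N)$, let $M_f$ be multiplication by $f$, let $(B_i\xi)(x)=\xi(x^{\oplus i})$, and put $B=\sum_iB_i$. The $B_i$ are commuting self-adjoint involutions. Multiplication by a monomial commutes with all $B_i$ whose variable it does not contain. Therefore
$$\theta\mapsto e^{\mathrm i\theta B/2}M_fe^{-\mathrm i\theta B/2}$$
is a trigonometric polynomial of degree at most $d$, with operator norm at most $1$. Bernstein's inequality for trigonometric polynomials gives $|\langle\xi,(BM_f-M_fB)\xi\rangle|\le2d$ for every unit vector $\xi$. Choosing $\xi=e^{\mathrm itf/2}$ and taking imaginary parts yields
$$\sum_i\mathbb E\big[|\partial_if|\sin(t|\partial_if|)\big]\le d\qquad\text{for all real }t.\tag{2}$$

Choose $\rho\in(0,1)$ with $2\rho/(1-\rho^2)=N$. Then
$$\arctan(N\sin\theta)=\sum_{r\ge1\text{ odd}}\frac{2\rho^r}r\sin(r\theta),$$
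and the coefficients sum to $\operatorname{arsinh}N$. Combining Equation 2 for $t=r\pi/2$ with these coefficients gives
$$\sum_i\mathbb E\Big[|\partial_if|\arctan\big(N\sin(\tfrac\pi2|\partial_if|)\big)\Big]\le d\operatorname{arsinh}N.$$
Since $|\partial_if|\le1$, the arctangent is nonnegative, and it is at least $\pi/4$ when $|\partial_if|\ge1/N$. The smaller derivatives contribute at most $1$ to $\operatorname{Inf}(f)$. □

### A.4 Proof of Lemma 5.2 (Magnification)

*Proof.* For any functions $f,q$ on the cube,
$$\partial_i(fq)(x)-q(x)\partial_if(x)=f(x^{\oplus i})\,\partial_iq(x).$$
The function $|\partial_iq|$ is unchanged by flipping coordinate $i$. Theorem 3.1 therefore gives
$$\sum_i\mathbb E|\partial_i(fq)-q\,\partial_if|\le(\deg q)^2\,\|q\|_\infty\,\mathbb E|f|.\tag{3}$$

The pointwise bound in the lemma follows from $|g_n|\le\sqrt{u_n}$ and Lemma 3.2(a). Next, apply Equation 3 with $f=g_n$ and $q=S_m(u_n)$. Its right side tends to zero, because $\mathbb E|g_n|\le(\mathbb Eu_n)^{1/2}$. By Theorem 3.1 and the Lipschitz continuity of $S_m$ on $[0,1]$, we also have
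$$\sum_i\mathbb E\big|(S_m(u_n)-m)\,\partial_ig_n\big|\le(\deg g_n)^2\,\mathbb E|S_m(u_n)-m|\to0.$$
Thus $\sum_i\mathbb E|\partial_iF_n-m\,\partial_ig_n|\to0$. □

### A.5 Proof of Lemma 5.3 (Certificates of Balance)

*Proof.* Put $M=2\lambda$ and $h=400\lambda$.

**One list.** A *list* of width $w$ and sign $\zeta\in\{-1,1\}$ is drawn as follows. Choose a team $G\sim\mu$. Then choose $T=M2^w$ tuples of $w$ agents, with all entries independent and uniform in $G$. Let $C_t(x)$ indicate that all agents in tuple $t$ play $\zeta$. Write $X=\sum_tC_t$ and $v=v_G(x)$. Given $x$ and $G$, the variable $X$ is binomial with mean $M(1+\zeta v)^w\le Me^{w|v|}$. Define
$$b_t=\phi_w(v)^h\,C_t\prod_{q=1}^{h-1}\Big(1-\frac{C_1+\dots+C_{t-1}}q\Big).$$
This polynomial has degree at most $hw(9+8\log_2w)$.

For the first satisfied tuple, the product over $q$ equals $1$. For a satisfied tuple preceded by $p\ge1$ satisfied tuples, it has absolute value $\binom{p-1}{h-1}$. Moreover, $\sum_{p=1}^{X-1}\binom{p-1}{h-1}\le\binom Xh$. Put
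$$\Phi=|\phi_w(v)|^h\,\mathbf 1[X\ge1],\qquad Y=|\phi_w(v)|^h\binom Xh.$$
Then the first satisfied tuple, if there is one, has $|b_t|=\Phi\le1$. The remaining $|b_t|$ sum to at most $Y$.

The number $\binom Xh^2$ counts ordered pairs of $h$-sets of satisfied tuples. Their union has a size $p\in[h,2h]$, and each union arises from at most $3^p$ pairs. The expected number of $p$-sets of satisfied tuples is at most $(\mathbb EX)^p/p!$. For all $x$ and $G$, Lemma 3.2(c) now gives
$$\mathbb EY^2\le e^{2h-2hw|v|}\sum_{p=h}^{2h}\frac{(3Me^{w|v|})^p}{p!}\le e^{2h}\sum_{p\ge h}\Big(\frac{3eM}h\Big)^p\le2e^{-h}.\tag{4}$$
Here we used $p!\ge(h/e)^p$ for $p\ge h$, and $3eM/h\le e^{-3}$.

**All lists.** Let $r_0=\lceil\log_2H\rceil+1$, so that $2H\le2^{r_0}<4H$ and $r_0\le\lambda+1$. For each $r=1,\dots,r_0$ and each sign, draw $2\lambda2^{r_0-r}$ lists of width $\lambda2^r$. All lists are independent, including their choices of team.

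The seed $\omega$ records these draws. A key $\alpha$ selects one tuple index from each list. Let $C_{\omega,\alpha}$ and $b_{\omega,\alpha}$ be the products of the selected $C_t$ and $b_t$, respectively.

The number of lists is $W\le16\lambda2^\lambda$. Their widths sum to
$$k=4\lambda^2r_02^{r_0}\le32\lambda^3H.$$
Every width is at most $2^{2\lambda}$. Hence $\deg b_{\omega,\alpha}\le17\lambda hk\le K_0\lambda^5H$ for an absolute constant $K_0$. Clearly $b_{\omega,\alpha}$ vanishes wherever $C_{\omega,\alpha}$ does.

**Part (a).** Suppose that a list of width $\lambda2^r$ and sign $\zeta$ draws a team with $\zeta v<-2^{-r}$. Then $\mathbb EX\le Me^{-\lambda}\le1/2$, so $X=0$ with probability at least $1/2$. A satisfied conjunction $C_{\omega,\alpha}$ requires $X\ge1$ in every list. By independence, this has probability at most
$$\exp\Big(-\lambda2^{r_0}\sum_{r=1}^{r_0}2^{-r}\mu\big(|v_G|>2^{-r}\big)\Big).\tag{5}$$
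Every $v\in[-1,1]$ satisfies $|v|\le2^{-r_0}+\sum_{r=1}^{r_0}2^{-r}\mathbf 1[|v|>2^{-r}]$. If $\tau(x)\ge1/H$, the sum in Equation 5 is therefore at least $1/H-2^{-r_0}\ge2^{-r_0}$. The probability is at most $e^{-\lambda}\le\eta$.

**Part (b).** Index the lists by $\ell$, and put $Z_\omega=\prod_\ell(1+Y_\ell)-1$. If some list has no satisfied tuple, then $\psi_{\omega,\sigma}=0=\prod_\ell\Phi_\ell$. Otherwise, the key that selects all first satisfied tuples contributes a term of absolute value $\prod_\ell\Phi_\ell$. The other keys contribute at most $\prod_\ell(\Phi_\ell+Y_\ell)-\prod_\ell\Phi_\ell\le Z_\omega$ in total. In both cases,
$$\prod_\ell\Phi_\ell-Z_\omega\le|\psi_{\omega,\sigma}|\le1+Z_\omega.\tag{6}$$
For fixed $x$, the $Y_\ell$ are independent. Expanding the product and using the triangle inequality in $L_2$ with Equation 4 gives
$$(\mathbb E_\omega Z_\omega^2)^{1/2}\le\big(1+\sqrt2\,e^{-h/2}\big)^W-1\le\eta/2.\tag{7}$$
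Since $X\le T$ in each list, $Z_\omega$ is bounded in terms of $\lambda$ and $H$ alone.

**Part (c).** For one list, the conditional mean of $\Phi$ given $x$ and $G$ is
$$|\phi_w(v)|^h\Big(1-\big(1-2^{-w}(1+\zeta v)^w\big)^T\Big).$$
This is a continuous function of $v$ whose value at zero is at least $1-e^{-M}$. For uniform $x$, the variable $v$ is the mean of $n$ independent signs, whichever team was drawn. Hence $\mathbb E\Phi\ge1-e^{-M}-o(1)$, uniformly over populations. It follows that
$$\mathbb E\prod_\ell\Phi_\ell\ge1-\sum_\ell\mathbb E(1-\Phi_\ell)\ge1-We^{-M}-o(1).$$
For $\lambda\ge10$, we have $We^{-M}\le16\lambda2^\lambda e^{-2\lambda}\le\eta/2$. Equations 6 and 7 complete the proof. □

### A.6 Proof of Theorem 5.4 (Amplification)

*Proof.* Let $(F_n)$ be the given detector, and put $H=LA$. Then $1\le H\le2^\lambda$ and $L\eta\le1$. We first observe that
$$F_n^2\le\min\{1,4A\tau\}.\tag{8}$$
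This is clear if $A\tau\ge1$. Otherwise, both $A\tau$ and $A\varepsilon\sqrt\tau$ are at most $\sqrt{A\tau}$, and (D1) applies.

**Construction.** Fix $n$. We build disjoint populations, called layers $1,\dots,L$, in order. For $l\ge2$, regard the union of the first $l-1$ layers as a population in which each layer has equal weight. Apply Lemma 5.3 to it, obtaining $\Omega_l$, $\mathcal K_l$, $C_{l,\omega,\alpha}$, $b_{l,\omega,\alpha}$, and $\psi_{l,\omega,\sigma}$. For $l=1$, use one seed and one key with $C=b=1$. Parts (b) and (c) of the lemma then hold with $Z=0$.

Layer $l$ contains a fresh copy of the population of $F_n$ for each $(\omega,\sigma)\in\Omega_l\times\{-1,1\}^{\mathcal K_l}$, weighted by the probability of $(\omega,\sigma)$. Let $F_{l,\omega,\sigma}$ be $F_n$ evaluated on that copy, and let $\tau_l$ be the imbalance of layer $l$. The new population is the equally weighted union of all layers, and its imbalance is $\tau'=\frac1L\sum_l\tau_l$.

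Define $y_{l,\omega,\alpha}=\mathbb E_\sigma[\sigma_\alpha F_{l,\omega,\sigma}]$. The functions $\sigma\mapsto\sigma_\alpha$ are orthonormal. Bessel's inequality and Equation 8 give, at every joint action,
$$\sum_\alpha y_{l,\omega,\alpha}^2\le\mathbb E_\sigma F_{l,\omega,\sigma}^2\le1,\qquad\mathbb E_{\omega,\sigma}F_{l,\omega,\sigma}^2\le4A\tau_l.\tag{9}$$

For $l\ge2$, let $\widetilde C_{l,\omega,\alpha}$ be the polynomial $V$ of Lemma 3.2(b), evaluated at the fraction of the $k$ literals of $C_{l,\omega,\alpha}$ that are violated. For $l=1$, put $\widetilde C=1$. Then $C\le\widetilde C\le1$, and $\widetilde C\le\eta$ wherever $C=0$. Also,
$$\deg\widetilde C\le3\sqrt{32\lambda^5H}\le18D.$$
Set
$$g_l=\mathbb E_{\omega,\sigma}\big[\psi_{l,\omega,\sigma}F_{l,\omega,\sigma}\big]=\mathbb E_\omega\sum_\alpha b_{l,\omega,\alpha}\,y_{l,\omega,\alpha},\qquad u_l=\mathbb E_\omega\sum_\alpha\widetilde C_{l,\omega,\alpha}\,y_{l,\omega,\alpha}^2.$$
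Let $m$ be the least odd integer with $m\ge D$, so that $m\le3D$. Finally, put
$$g=\frac1{6\sqrt L}\sum_lg_l,\qquad u=\frac19\sum_lu_l,\qquad F_n'=g\,S_m(u).$$

**Step 1: $u\le1$.** Fix a joint action. Let $l^*$ be the first index with $\tau_1+\dots+\tau_{l^*}\ge1/A$, or let $l^*=L$ if there is none. Equation 9 gives $\sum_{l<l^*}u_l\le4$ and $u_{l^*}\le1$.

For $l>l^*$, the union of the earlier layers has imbalance at least $1/(LA)=1/H$. By Lemma 5.3(a), all $\widetilde C_{l,\omega,\alpha}$ are at most $\eta$, except on a set of seeds of probability at most $\eta$. Equation 9 then gives $u_l\le2\eta$. Altogether,
$$\sum_lu_l\le5+2L\eta\le7.$$

**Step 2: $g^2\le u$.** By Lemma 5.3(b),
$$\mathbb E_\omega\sum_\alpha b_{l,\omega,\alpha}^2=\mathbb E_{\omega,\sigma}\psi_{l,\omega,\sigma}^2\le(1+\eta)^2\le4.$$
Since $b$ vanishes wherever $C$ does, the Cauchy–Schwarz inequality yields
$$g_l^2\le4\,\mathbb E_\omega\sum_\alpha C_{l,\omega,\alpha}\,y_{l,\omega,\alpha}^2\le4u_l.$$
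Hence $g^2\le\frac1{36}\sum_lg_l^2\le u$.

**Step 3: the degree.** We have $\deg g\le K_0D^2+D$ and $\deg u\le20D$. Therefore
$$\deg F_n'\le K_0D^2+D+10mD\le KD^2.$$
Moreover, $\mathbb Eu\le4ALn^{-1/2}\to0$ by Equation 9. Thus Lemma 5.2 applies to $g$ and $u$.

**Step 4: condition (D1).** Put $\varepsilon'=\varepsilon+2\eta$ and $A'=mA\sqrt L/6$. Lemma 5.3(b) and the Cauchy–Schwarz inequality give
$$|g_l|\le\mathbb E_{\omega,\sigma}|F_{l,\omega,\sigma}|+\eta\big(\mathbb E_{\omega,\sigma}F_{l,\omega,\sigma}^2\big)^{1/2}.$$
By (D1), Jensen's inequality, Equation 9, and $A\ge1$, this is at most
$$A(\tau_l+\varepsilon\sqrt{\tau_l})+2\eta\sqrt{A\tau_l}\le A(\tau_l+\varepsilon'\sqrt{\tau_l}).$$
Summing over $l$ and applying Jensen's inequality again gives $m|g|\le A'(\tau'+\varepsilon'\sqrt{\tau'})$. By Lemma 5.2, $F'_n$ satisfies (D1) with parameters $A'$ and $\varepsilon'$.

**Step 5: condition (D2).** Index the copies by $\kappa=(l,\omega,\sigma)$, and let $p_\kappa$ be the probability of $(\omega,\sigma)$. Then $\sum_lg_l=\sum_\kappa p_\kappa\psi_\kappa F_\kappa$ and $\sum_\kappa p_\kappa=L$.

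The degrees and maximum norms of the $\psi_\kappa$ are bounded independently of $n$ and $\kappa$, and $\mathbb E|F_n|\to0$ by Equation 8. Applying Equation 3 to each product gives
$$\operatorname{Inf}\Big(\sum_lg_l\Big)=\sum_i\mathbb E\Big|\sum_\kappa p_\kappa\psi_\kappa\,\partial_iF_\kappa\Big|+o(1).$$
Each agent belongs to exactly one copy, so at most one term of the inner sum is nonzero. The coefficient $\psi_\kappa$ depends only on earlier layers, so it is independent of the actions in copy $\kappa$. By Lemma 5.3(c), the sum over $i$ equals
$$\sum_\kappa p_\kappa\,\mathbb E|\psi_\kappa|\,\operatorname{Inf}(F_n)\ge L\,(1-\eta-o(1))\operatorname{Inf}(F_n).$$
Lemma 5.2 now gives
$$\liminf_n\operatorname{Inf}(F'_n)\ge(1-\eta)(1-\varepsilon)A'\ge(1-\varepsilon')A'.$$
Thus $(F'_n)$ is a $(KD^2,A',\varepsilon')$-detector. Scaling it by $D/m\le1$ gives the stated parameters. □

### A.7 Proof of Theorem 4.3 (Lower Bound)

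*Proof.* Fix $d\ge2$, and put
$$\lambda=\lceil2\log_2d\rceil+10,\qquad c=\frac{K^{-8/3}}{72},\qquad A(t)=\frac{c\,t^{4/3}}{\lambda^5}.$$
We show by induction on $\lfloor t\rfloor$ that a $(t,A(t),2t\eta)$-detector exists for every real $t\in[1,d]$.

If $A(t)\le t/3$, scale the detector given after Lemma 5.2. Otherwise, $t^{1/3}>\lambda^5/(3c)$. Put $D=\sqrt{t/K}$. Then
$$A(D)=\frac{c\,t^{2/3}}{K^{2/3}\lambda^5}>\frac{\lambda^5}{9cK^{2/3}}\ge1.$$
In particular, $1\le D\le\sqrt t\le t-1$. The induction hypothesis supplies a $(D,A(D),2D\eta)$-detector.

Choose $L=\lfloor D^{2/3}/c\rfloor$, so that $L\ge D^{2/3}/(2c)$. The remaining hypotheses of Theorem 5.4 hold, because
$$\lambda^5LA(D)\le D^2\le d\le2^\lambda,\qquad A(D)(2D\eta)^2\le4d^2\eta^2\le1.$$
The resulting detector has degree at most $KD^2=t$ and error parameter $2(D+1)\eta\le2t\eta$. Its second parameter is
$$\frac16D\,A(D)\sqrt L\ \ge\ \sqrt{\frac c{72}}\;\frac{D^{8/3}}{\lambda^5}\ =\ \sqrt{\frac c{72}}\;K^{-4/3}\,\frac{t^{4/3}}{\lambda^5}\ =\ A(t).$$
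After scaling, this completes the induction.

Finally, take $t=d$. Since $2d\eta<1/2$, condition (D2) shows that $f=F_n$ satisfies $\operatorname{Inf}(f)\ge A(d)/2$ for all sufficiently large $n$. This polynomial has degree at most $d$ and is bounded by one. Since $\lambda=O(\log d)$, the claimed bound on $\operatorname{Inf}(f)$ follows. Proposition 4.2 gives the bound on $\Gamma(d)$. □
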